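# Exponential Savings from Negative Weights in Worst-Case Scenario Generation on the Unit Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse grids give some scenarios negative weights, which can destroy the convexity of a stochastic program. We show that these weights can save exponentially many scenarios. The random variables are independent, the scenarios lie in $[0,1]^d$, and the error is the worst case over integrands with $|\partial^\alpha g|\le b^\alpha$ up to order $r\ge2$ in each variable.

For uniform variables and $b_j=d^{-1/2}$, a sparse grid reaches any fixed accuracy with polynomially many scenarios. With nonnegative weights, any fixed accuracy better than that of the single mean scenario takes $\exp(\Theta(\sqrt d))$ scenarios. In this case we also determine how large the signed weights must be, with exact limiting errors. For uniform variables and $b_j=j^{-s}$, $1/2<s<1$, the optimal dimension-independent error of $K$ scenarios is $K^{1-2s+o(1)}$ with signed weights, and of order $(\log K)^{-(2s-1)/(1-s)}$ with nonnegative weights.

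## 1 Introduction

Portfolio selection, capacity planning and many other decisions under uncertainty lead to a stochastic program

$$\text{minimize } \ \mathbb E f(\xi,x)\quad\text{subject to } x\in C, \tag{$\mathcal P$}$$

where $x$ is the current decision and $f$ includes any recourse cost. The dimension $d$ of $\xi$ is large when there are many risk factors or many periods.

Throughout, $\xi_1,\dots,\xi_d$ are independent and take values in $[0,1]$. Their means are $m_j$ and their variances are $\sigma_j^2$. We write $I$ for the distribution of $\xi$, and $Ig=\mathbb Eg(\xi)$. Logarithms are natural.

Fix $r\in\{2,3,\dots,\infty\}$ and scales $1\ge b_1\ge\dots\ge b_d>0$. For a function $g$ on $[0,1]^d$ with continuous derivatives up to order $r$ in each variable, let

$$\|g\|=\sup_{\alpha:\ \alpha_j\le r}\frac{\|\partial^\alpha g\|_\infty}{b^\alpha},\qquad b^\alpha=\prod_j b_j^{\alpha_j}. \tag{1}$$

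The index $\alpha=0$ is included. For $b_j=1$ this is the norm of the class $\mathcal W^r_d$ used by Chen and Mehrotra [1]. In general it is the same norm on the box $\prod_j[0,b_j]$, so $b_j$ measures the size of the $j$th risk factor. Our bounds hold for every $r\ge2$, with constants independent of $r$.

Two choices of $b$ are of particular interest. The choice $b_j=d^{-1/2}$ describes $d$ small shocks of fixed total variance, such as the increments of a random walk over a fixed horizon. The choice $b_j=j^{-s}$ describes factors of decreasing importance. We use the notation

$$V=\frac12\sum_j b_j^2\sigma_j^2,\qquad S_J=\sum_{j\le J}b_j,\qquad T_J=\sum_{j>J}b_j^2. \tag{2}$$

We study the worst-case error of scenarios in $[0,1]^d$ over the unit ball of (1). The error of a sparse grid is controlled by the squares $b_j^2$. We prove that, for variances bounded away from zero, nonnegative weights need a number of scenarios exponential in $S_J$ to reach an error below a constant times $\min\{1,T_J\}$. The two kinds of weights therefore differ sharply when $\sum b_j^2$ is bounded and $\sum b_j$ grows like a power of $d$.

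## 2 Approximating integration with positive and signed weights

A *rule* with $K$ scenarios is a measure $Q=\sum_{k=1}^K w_k\delta_{\xi^k}$ with $\xi^k\in[0,1]^d$ and $w_k\in\mathbb R$. It replaces ($\mathcal P$) by

$$\text{minimize } \ \sum_{k=1}^K w_kf(\xi^k,x)\quad\text{subject to } x\in C. \tag{$\mathcal P^K$}$$

Its error, total weight and negative weight are

$$e(Q)=\sup_{\|g\|\le1}|Ig-Qg|,\qquad |Q|=\sum_k|w_k|,\qquad |Q|_-=\sum_k\max\{-w_k,0\}.$$

If $\|f(\cdot,x)\|\le1$ for all $x\in C$, the two optimal values differ by at most $e(Q)$, and every solution of ($\mathcal P^K$) is $2e(Q)$-optimal for ($\mathcal P$).

We call $Q$ *positive* if $|Q|_-=0$. The weights need not sum to one. Let $e(K)$ be the infimum of $e(Q)$ over all rules with at most $K$ scenarios, and let $e^+(K)$ be the infimum over the positive ones.

Monte Carlo sampling produces positive rules. So do the low-discrepancy method of Pennanen and Koivu [13], the optimal discretization of Pflug [14], and the moment matching of Høyland, Kaut and Wallace [5]. Chen and Mehrotra [1] proposed Smolyak's sparse grids [18] instead. Their problem (17)–(19), taken over the unit ball, defines $e^+(K)$, and it defines $e(K)$ once the sign constraint is dropped. They noted that dropping the constraint cannot increase the error but may cost convexity. They did not quantify the gain.

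In several settings the gain is known to be small. In fixed dimension, Goda, Suzuki and Yoshiki [4] attain the optimal order in Hilbert spaces of mixed smoothness with equal weights. For each fixed polynomial degree on the cube, Kuperberg [7] constructs equal-weight rules whose size is within a constant factor of the minimum for any weights. Novak and Woźniakowski [12] showed that the tractability conditions of Sloan and Woźniakowski [17] for equal weights remain necessary for arbitrary weights. Neumayer, Schäfer and Ullrich [9] find that positivity is no restriction in reproducing kernel Hilbert spaces of finite trace, when only the singular numbers are known.

Exponential lower bounds for positive rules on other classes are due to Novak [10], Novak and Pillichshammer [11], and Dick [2]. These bounds do not by themselves show that signed rules do better. For holomorphic integrands with $b\in\ell^p$, $p<1$, Zech and Schwab [20] obtain essentially the exponent $2/p-1$ for sparse grids, and Dick, Kuo, Le Gia, Nuyens and Schwab [3] obtain $1/p$ with equal weights. Both are upper bounds on the error. A function space can always be tailored to a given signed rule, but we know of no earlier superpolynomial gap between the two kinds of rules for a norm of the form (1).

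Table 1 shows three consequences of our results.

| Integrands | Quantity | Signed weights | Positive weights |
|---|---|---|---|
| $b_j=d^{-1/2}$ | scenarios for error $\varepsilon$ | $d^{O(\log(1/\varepsilon))}$ | $\exp(\Theta(\sqrt d))$ |
| $b_j=j^{-s}$, $\frac12<s<1$ | optimal error, supremum over $d$ | $K^{1-2s+o(1)}$ | $\Theta\big((\log K)^{-\frac{2s-1}{1-s}}\big)$ |
| nearly multilinear (Section 5.3) | scenarios for error $\varepsilon$ | $d^{O(\log(1/\varepsilon))}$ | $\exp(\Theta(d))$ |

Table 1: Worst-case bounds for the uniform distribution, with scenarios in the cube and fixed $0<\varepsilon<1/24$.

Section 3 gives the upper bounds, which use standard arguments. Section 4 proves the lower bounds, which are the main contribution, and determines how large the weights must be. Section 5 derives Table 1 and exhibits a single convex program on which every small probability distribution fails.

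## 3 Sparse grid and equal-weight rules

For a set $G$ of coordinates, let $I_G$ be the distribution of $(\xi_j)_{j\in G}$. For a finite signed measure $\Lambda$ on $[0,1]^G$, let $\|\Lambda\|_*=\sup_{\|g\|\le1}|\Lambda g|$. Probability measures have norm one, and $e(Q)=\|I-Q\|_*$.

**Lemma 3.1** *For measures on disjoint sets of coordinates:*

1. $\|\Lambda\otimes\Lambda'\|_*\le\|\Lambda\|_*\|\Lambda'\|_*$;
2. $\|\bigotimes_iP_i-\bigotimes_iP_i'\|_*\le\sum_i\|P_i-P_i'\|_*$ *for probability measures $P_i,P_i'$;*
3. $\|I_G-\delta_{m_G}\|_*\le\frac12\sum_{j\in G}b_j^2\sigma_j^2$.

**Proof:** Let $\|g\|\le1$ and $\bar g(y)=\Lambda g(\cdot,y)$. Since $\|\partial_y^\alpha g(\cdot,y)\|\le b^\alpha$, we have $|\partial^\alpha\bar g|\le\|\Lambda\|_*b^\alpha$. Applying $\Lambda'$ to $\bar g$ proves 1. Replacing one factor at a time gives 2. For one coordinate, 3 is Taylor's formula at $m_j$, and the general case follows from 2. □

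In particular, the single scenario $m=(m_1,\dots,m_d)$ has $e(\delta_m)\le V$. Equality holds if $\sum_jb_j^2\le2$, as the function $\frac12\sum_jb_j^2\xi_j^2$ shows.

### 3.1 Smolyak's rule

For each coordinate take probability measures $Q_j^\nu$, $\nu\ge0$, with at most $2^{\nu+1}$ points in $[0,1]$, such that

$$Q_j^0=\delta_{m_j},\qquad |I_{\{j\}}g-Q_j^\nu g|\le c_0\,4^{-\nu}\|g''\|_\infty. \tag{3}$$

For any distribution, the conditional means on $2^\nu$ equal subintervals give (3) with $c_0=1/8$. For the uniform distribution, Jackson's theorem gives (3) for positive rules exact to degree $2^\nu$. This covers the Clenshaw–Curtis and Gauss–Legendre rules.

Put $\Delta_j^0=Q_j^0$ and $\Delta_j^\nu=Q_j^\nu-Q_j^{\nu-1}$ for $\nu\ge1$. A finite set $\mathcal L\subset\mathbb N_0^d$ defines the sparse grid rule

$$Q_{\mathcal L}=\sum_{\nu\in\mathcal L}\Delta_1^{\nu_1}\otimes\dots\otimes\Delta_d^{\nu_d}.$$

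The choice $\mathcal L=\{|\nu|_1\le q\}$ is the construction used in [1]. The following estimates are of the type found in [19, 20].

**Proposition 3.1** *Assume (3).*

1. *The rule with $\mathcal L=\{|\nu|_1\le q\}$ has at most $(6d+6)^q$ scenarios and error at most $2^{-q}\exp(5c_0\sum_jb_j^2)$.*
2. *If $1<p<2$ and $\sum_jb_j^p\le B$, then for every $K$ some $Q_{\mathcal L}$ has at most $K$ scenarios and error at most $cK^{1-2/p}$. The constant $c$ depends only on $p$, $B$ and $c_0$.*

**Proof:** By Lemma 3.1 and (3), the term with index $\nu$ has norm at most $u_\nu$ and at most $n_\nu$ points, where

$$u_\nu=\prod_{j:\,\nu_j>0}5c_0b_j^24^{-\nu_j},\qquad n_\nu=\prod_{j:\,\nu_j>0}3\cdot2^{\nu_j}.$$

The sum of all terms converges to $I$ in $\|\cdot\|_*$. Hence $e(Q_{\mathcal L})\le\sum_{\nu\notin\mathcal L}u_\nu$.

In case 1 there are at most $(d+1)^q$ indices, each with $n_\nu\le6^q$. The error is at most

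$$2^{-q}\sum_\nu2^{|\nu|_1}u_\nu=2^{-q}\prod_j(1+5c_0b_j^2).$$

In case 2,

$$\sum_\nu n_\nu u_\nu^{p/2}=\prod_j\Big(1+3(5c_0)^{p/2}b_j^p\sum_{l\ge1}2^{(1-p)l}\Big)\le c_1,$$

with $c_1$ depending only on $p,B,c_0$. Take $\mathcal L=\{\nu:u_\nu^{p/2}\ge c_1/K\}$. Then $\sum_{\nu\in\mathcal L}n_\nu\le K$, and the error is at most $c_1(c_1/K)^{2/p-1}$. □

### 3.2 Equal weights

For a set $A$ of coordinates, write $\partial_A=\prod_{j\in A}\partial_j$ and $b^A=\prod_{j\in A}b_j$.

**Proposition 3.2** *For every $G$ and $M\ge1$ there is a rule $P$ on $[0,1]^G$ with $M$ weights equal to $1/M$ and*

$$\|I_G-P\|_*\le M^{-1/2}\exp\Big(\sum_{j\in G}b_j\Big).$$

*Consequently, for $0\le J\le d$,*

$$e^+(K)\le K^{-1/2}\exp(S_J)+T_J/8. \tag{4}$$

**Proof:** We use the usual discrepancy and averaging argument, as in [17]. The fundamental theorem of calculus in each variable gives

$$g(\xi)=g(0)+\sum_{\emptyset\ne A\subseteq G}\int_{[0,1]^A}\partial_Ag(u_A,0)\,\mathbf 1\{\xi_A\ge u_A\}\,du_A.$$

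Thus every probability measure $P$ satisfies

$$\|I_G-P\|_*\le\sum_{A\ne\emptyset}b^A\int_{[0,1]^A}\big|(I_G-P)\{\xi_A\ge u_A\}\big|\,du_A.$$

For the empirical measure of $M$ independent samples, the right side has expectation at most $M^{-1/2}\prod_{j\in G}(1+b_j)$. This proves the first claim.

For (4), use this rule in the first $J$ coordinates and the means in the others. Then apply Lemma 3.1 and $\sigma_j^2\le1/4$. □

### 3.3 Sparse grids over groups of variables

We can interpolate between these two constructions. Split the coordinates into groups $G_1,\dots,G_n$. On group $i$, let $\delta_i$ be the unit mass at the mean, and let $P_i$ be a probability measure with at most $M$ points. For $H\subseteq\{1,\dots,n\}$ put

$$D_H=\bigotimes_{i\in H}(P_i-\delta_i)\otimes\bigotimes_{i\notin H}\delta_i.$$

Summing over small sets $H$ amounts to truncating an anchored decomposition [6].

**Proposition 3.3** *Suppose $\sum_i\|I_{G_i}-P_i\|_*\le\eta$. For an integer $q\ge0$, the rule $Q=\sum_{|H|\le q}D_H$ has at most $(1+nM)^q$ scenarios, and*

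$$|Q|\le(1+2n)^q,\qquad e(Q)\le\eta+\frac{(V+\eta)^{q+1}}{(q+1)!}.$$

**Proof:** The number of scenarios is at most $\sum_{l\le q}\binom nlM^l$, and $|Q|\le\sum_{l\le q}\binom nl2^l$. These give the first two bounds.

The sum of all $D_H$ is $\bigotimes_iP_i$, which is within $\eta$ of $I$. Classify the omitted sets $H$ by the set $H_0$ of their $q+1$ smallest elements. The terms in one class add up to a tensor product. Its factors are $P_i-\delta_i$ for $i\in H_0$, $P_i$ for $i>\max H_0$, and $\delta_i$ otherwise. Hence

$$\Big\|\bigotimes_iP_i-Q\Big\|_*\le\sum_{|H_0|=q+1}\ \prod_{i\in H_0}\|P_i-\delta_i\|_*\le\frac{\big(\sum_i\|P_i-\delta_i\|_*\big)^{q+1}}{(q+1)!}.$$

By Lemma 3.1, the last sum is at most $V+\eta$. □

## 4 The cost of positive weights

Call a function *multilinear* if it is affine in each variable separately. By independence, a multilinear $F$ satisfies $IF=F(m)$. A sum of squares $h$, in contrast, has $Ih-h(m)$ equal to a sum of variances.

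We show that on any set of points that is not too large, $h$ can be imitated from above by a multilinear function with small derivatives. To build it, we take the tangent planes of $h$ at the given points. We then interpolate their maximum multilinearly from the vertices of the larger box $\prod_j[0,2/b_j]$.

**Lemma 4.1** *Let $X\subset[0,1]^d$ contain $m$ and have at most $K+1$ points. Let $0<\tau\le1$ and $0\le t_j\le\tau$, and put*

$$\gamma_j=\frac{b_jt_j}2,\qquad h(\xi)=\sum_j\gamma_j\xi_j^2,\qquad\beta=4\tau\log(K+1).$$

*There is a multilinear $F$, depending only on the coordinates with $t_j>0$, such that $\phi=h-F$ satisfies:*

1. *$|\phi|\le\sum_j\gamma_j$ and $|\partial_A\phi|\le b^A$ on $[0,1]^d$, for all $A\ne\emptyset$;*
2. *$-\beta\le\phi\le0$ on $X$;*
3. *$I\phi\ge\sum_j\gamma_j\sigma_j^2-\beta$.*

*Moreover $\partial_j^2\phi=b_jt_j$, and all other derivatives with some $\alpha_j\ge2$ vanish.*

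**Proof:** For $y\in X$ and $u\in\mathbb R^d$ let

$$\ell_y(u)=\sum_j\gamma_j(2y_ju_j-y_j^2)=h(u)-\sum_j\gamma_j(u_j-y_j)^2,\qquad \ell(u)=\max_{y\in X}\ell_y(u).$$

Given a point $\xi\in[0,1]^d$, let $U_1,\dots,U_d$ be independent, with $U_j=2/b_j$ with probability $p_j=b_j\xi_j/2$ and $U_j=0$ otherwise. Write $\mathbb E_\xi$ for expectation over $U$, so that $\mathbb E_\xi U=\xi$. Define

$$F(\xi)=\mathbb E_\xi\,\ell(U).$$

Each $p_j$ is linear in $\xi_j$, so $F$ is multilinear. It does not depend on $\xi_j$ if $t_j=0$. The last sentence of the lemma follows.

*Values.* For $u\ge0$ we have $\ell(u)\le2\sum_j\gamma_ju_j$. Also $F(\xi)\ge\mathbb E_\xi\ell_y(U)=\ell_y(\xi)$ for each $y\in X$. Hence

$$\sum_j\gamma_j(\xi_j^2-2\xi_j)\le\phi(\xi)\le\sum_j\gamma_j(\xi_j-y_j)^2.$$

This gives $|\phi|\le\sum_j\gamma_j$ on the cube and $\phi\le0$ on $X$.

*Derivatives.* Let $\nabla_j$ denote the value at $u_j=2/b_j$ minus the value at $u_j=0$, and let $\nabla_A=\prod_{j\in A}\nabla_j$. Differentiating the probabilities gives

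$$\partial_AF(\xi)=2^{-|A|}b^A\,\mathbb E_\xi\nabla_A\ell(U).$$

Since $\nabla_j\ell_y=2t_jy_j\in[0,2t_j]$ for every $y$, also $\nabla_j\ell\in[0,2t_j]$. Thus $\partial_jF$ and $\partial_jh$ both lie in $[0,b_jt_j]$, and $|\partial_j\phi|\le b_j$.

For $|A|\ge2$ we have $\partial_Ah=0$ and $|\nabla_A\ell|\le2^{|A|-1}\cdot2\tau$. So $|\partial_A\phi|\le\tau b^A$, which completes the proof of 1.

*The lower bound on $X$.* Fix $\xi,y\in X$ and put $z=y-\xi$. Then

$$\ell_y(U)-\ell_\xi(U)=\sum_j\gamma_j\big(2z_j(U_j-\xi_j)-z_j^2\big). \tag{5}$$

Let $\lambda=1/(4\tau)$. The variable $2\lambda\gamma_jz_jU_j$ equals $a_j=2\lambda t_jz_j$ with probability $p_j$, and zero otherwise. As $|a_j|\le1/2$,

$$\begin{aligned}
\log\mathbb E_\xi\exp\big(2\lambda\gamma_jz_j(U_j-\xi_j)\big)&\le p_j\big(\exp(a_j)-1-a_j\big)\le p_ja_j^2\\
&\le4\lambda t_j\cdot\lambda\gamma_jz_j^2\le\lambda\gamma_jz_j^2.
\end{aligned}$$

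By (5) and independence, $\mathbb E_\xi\exp\big(\lambda(\ell_y(U)-\ell_\xi(U))\big)\le1$. Since $\mathbb E_\xi\ell_\xi(U)=h(\xi)$, Jensen's inequality yields

$$-\phi(\xi)=\mathbb E_\xi\max_{y\in X}\big(\ell_y(U)-\ell_\xi(U)\big)\le\frac1\lambda\log\sum_{y\in X}\mathbb E_\xi\exp\big(\lambda(\ell_y(U)-\ell_\xi(U))\big)\le\beta.$$

This proves 2.

*The integral.* We have $IF=F(m)$ and $Ih=h(m)+\sum_j\gamma_j\sigma_j^2$. So $I\phi=\sum_j\gamma_j\sigma_j^2+\phi(m)$, and 3 follows because $m\in X$. □

The estimate of the maximum, in which the term $-z_j^2$ absorbs the variance, is borrowed from the analysis of least squares over a finite class. See Liang, Rakhlin and Sridharan [8].

**Theorem 4.1** *Let $0\le t_j\le b_j$ and $\sum_jb_jt_j\le2$. Every rule $Q$ with at most $K$ scenarios in $[0,1]^d$ satisfies*

$$e(Q)\ge\frac12\sum_jb_jt_j\sigma_j^2-4(1+|Q|_-)\log(K+1)\max_jt_j. \tag{6}$$

*In particular, if $\sum_jb_j^2\le2$, then*

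$$e(Q)\ge e(\delta_m)-4b_1(1+|Q|_-)\log(K+1). \tag{7}$$

**Proof:** We may assume $\tau=\max_jt_j>0$. Apply Lemma 4.1 to the set consisting of $m$ and the scenarios. The hypotheses give $\sum_j\gamma_j\le1$ and $b_jt_j\le b_j^2$, so $\|\phi\|\le1$.

Since $-\beta\le\phi\le0$ at the scenarios, $Q\phi\le\beta|Q|_-$. Subtracting this from the lower bound on $I\phi$ proves (6). Taking $t_j=b_j$ gives (7). □

The obstruction is not confined to linear rules. Suppose $\sum_jb_j^2\le2$, and the integrand is evaluated only to within $\beta=4b_1\log(K+1)$, as when recourse problems are solved inexactly. Run any deterministic method that uses $K$ evaluations, possibly adaptively, and answer zero each time. Both $\phi$ and $-\phi$ are consistent with these answers. The method therefore errs by at least $V-\beta$ on one of them.

For general scales, (6) gives a converse to (4).

**Corollary 4.1** *Suppose $\sigma_j^2\ge\sigma^2>0$ for all $j$, and let $1\le J\le d$. If $Q$ has at most $K$ scenarios and $16(1+|Q|_-)\log(K+1)\le\sigma^2S_J$, then*

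$$e(Q)\ge\frac{\sigma^2}4\min\{2,\ b_JS_J+T_J\}.$$

**Proof:** Let $R=b_JS_J+T_J$, $\theta=\min\{1,2/R\}$ and $t_j=\theta\min\{b_j,b_J\}$. Then $\sum_jb_jt_j=\theta R\le2$. The first term in (6) is at least $\sigma^2\theta R/2$. The subtracted term is at most $\sigma^2\theta b_JS_J/4\le\sigma^2\theta R/4$. □

This decides when positive rules converge at an algebraic rate independent of the dimension.

**Corollary 4.2** *Fix an infinite sequence $1\ge b_1\ge b_2\ge\dots>0$ and marginals with $\sigma_j^2\ge\sigma^2>0$. Then $\sup_de^+(K)=O(K^{-a})$ for some $a>0$ if and only if $S_J=O(\log J)$.*

**Proof:** Suppose $S_J\le B\log(J+1)$ for all $J$. Then $b_j\le B\log(j+1)/j$, so $T_J=O(J^{-1/2})$ uniformly in $d$. For large $K$, apply (4) with $J=\min\{d,\lfloor K^{1/(4B)}\rfloor-1\}$. Both terms are bounded by negative powers of $K$.

Conversely, assume the rate. We may suppose $S_J\to\infty$. For large $J$, apply Corollary 4.1 with $d=J$ and $K=\lfloor\exp(\sigma^2S_J/16)\rfloor-1$. It gives $\sigma^2b_J/4\le e^+(K)$, and hence $b_J\le c_2\exp(-c_1S_J)$ for some $c_1,c_2>0$. Then

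$$\exp(c_1S_J)-\exp(c_1S_{J-1})\le c_1b_J\exp(c_1S_J)\le c_1c_2.$$

Summing over $J$ gives $S_J=O(\log J)$. □

For signed rules, Proposition 3.1 requires only $b\in\ell^p$ for some $p<2$.

Inequality (7) also shows that a small amount of negative weight does not help. For $b_j=d^{-1/2}$, the next theorem gives the order of the total weight needed for each successive gain in accuracy.

**Theorem 4.2** *Let $b_j=d^{-1/2}$ and $\sigma_j^2=\sigma^2>0$ for all $j$ and $d$, so that $V=\sigma^2/2$. Fix an integer $q\ge0$ and a sequence with $\log d\le L_d=o(\sqrt d)$. Put $\rho_d=\sqrt d/L_d$. Consider sequences of rules $Q_d$ with $K_d$ scenarios, where $\log(K_d+1)=O(L_d)$.*

1. *If $|Q_d|=o(\rho_d^{\,q+1})$, then $\liminf_{d\to\infty}e(Q_d)\ge V^{q+1}/(q+1)!$.*
2. *Some such sequence has $|Q_d|=O(\rho_d^{\,q})$ and $\lim_{d\to\infty}e(Q_d)=V^{q+1}/(q+1)!$.*

**Proof:** For 1, fix $n>q$ and split the coordinates into $n$ groups whose sizes differ by at most one. Let $X$ consist of $m$ and the scenarios. Let $\phi_i$ be given by Lemma 4.1 with $t_j=\tau=d^{-1/2}$ on group $i$ and $t_j=0$ elsewhere. Here $\beta=O(1/\rho_d)$. Put

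$$\Phi=\sum_{|H|=q+1}\ \prod_{i\in H}\phi_i.$$

We check that $\|\Phi\|\le1$. Suppose $\alpha$ involves exactly the groups in $H_0$. If $|H_0|>q+1$, then $\partial^\alpha\Phi=0$. Otherwise $\partial^\alpha\Phi$ is the product of two factors.

- The first is the product of the corresponding derivatives of $\phi_i$, $i\in H_0$. It is bounded by $b^\alpha$.
- The second is the elementary symmetric polynomial of degree $q+1-|H_0|$ in the other $\phi_i$. It is bounded by one, because $\sum_i|\phi_i|\le1/2$.

The $\phi_i$ depend on disjoint sets of independent variables, and $I\phi_i\ge V/n-o(1)$. At the scenarios, $|\phi_i|\le\beta$. Hence

$$I\Phi\ge\binom n{q+1}\Big(\frac Vn\Big)^{q+1}-o(1),\qquad |Q_d\Phi|\le\binom n{q+1}|Q_d|\,\beta^{q+1}=o(1).$$

Letting $d\to\infty$ and then $n\to\infty$ proves 1.

For 2, take $n=\lceil\rho_d\rceil$ groups of size at most $2d/n$. In each group, $\sum_jb_j\le2L_d$. Proposition 3.2 with $M=\lceil\exp(6L_d)\rceil$ gives rules $P_i$ with error at most $\exp(-L_d)\le1/d$. Apply Proposition 3.3 with $\eta=n/d\to0$. It gives the stated size and total weight, and $\limsup e(Q_d)\le V^{q+1}/(q+1)!$. Part 1 supplies the reverse inequality. □

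For rules of polynomial size, take $L_d=\log d$. Improving on the mean scenario by a fixed amount then requires total weight of order $\sqrt d/\log d$. Improving on $V^2/2$ requires the square of this, and so on. Sparse grids over groups attain each threshold.

## 5 Examples

In this section $\xi$ is uniform on $[0,1]^d$, so $m_j=1/2$ and $\sigma_j^2=1/12$.

### 5.1 Many Small Shocks

Let $b_j=d^{-1/2}$, so that $V=1/24$. For $0<\varepsilon<1/24$, let $K^+$ be the smallest size of a positive rule with error at most $\varepsilon$. By (7) and Proposition 3.2,

$$\exp\Big(\tfrac14\big(\tfrac1{24}-\varepsilon\big)\sqrt d\Big)-1\ \le\ K^+\ \le\ \big\lceil\varepsilon^{-2}\exp(2\sqrt d)\big\rceil.$$

By Proposition 3.1, Smolyak's rule reaches the same error with at most $(6d+6)^q$ scenarios, where $q=\lceil\log_2(\exp(5c_0)/\varepsilon)\rceil$.

The gap already appears at the first level. With $\mathbf e_j$ the unit vectors, consider the rule with $2d+1$ scenarios

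$$Q^\circ g=(1-d)\,g(m)+\frac12\sum_{j=1}^d\big[g(m+\mathbf e_j/4)+g(m-\mathbf e_j/4)\big]. \tag{8}$$

This is the rule of Proposition 3.3 with singleton groups, $q=1$ and $\eta=1/96$. Thus

$$e(Q^\circ)\le\frac1{96}+\frac12\Big(\frac5{96}\Big)^2<\frac1{84}$$

in every dimension. By (7), a positive rule needs $K+1\ge\exp(\sqrt d/135)$ to match it.

### 5.2 Factors of Decreasing Importance

Let $b_j=j^{-s}$ with $1/2<s<1$. Then $J^{1-s}\le S_J\le J^{1-s}/(1-s)$, and $T_J=O(J^{1-2s})$ uniformly in $d$.

For a lower bound on positive rules, use Corollary 4.1 with $d=J=\lceil(192\log(K+1))^{1/(1-s)}\rceil$. It gives $e^+(K)\ge J^{1-2s}/48$. For an upper bound, use (4) with the largest $J\le d$ such that $S_J\le\frac14\log K$. Together these show that

$$\sup_de^+(K)=\Theta\big((\log K)^{-(2s-1)/(1-s)}\big).$$

For signed rules, Proposition 3.1 applies with every $p\in(1/s,2)$. It gives $\sup_de(K)\le K^{1-2s+o(1)}$.

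The classical quadratic argument shows that this exponent is optimal. Take $d=2K$, and let $\Pi$ be the orthogonal projection onto the orthogonal complement of the vectors $\xi^k-m$. The function

$$\psi(\xi)=\tfrac12b_d^2\,|\Pi(\xi-m)|^2$$

vanishes at the scenarios. Its value, first derivatives and second derivatives are bounded by $1$, $b_d$ and $b_d^2$, because $db_d^2\le1$. So $\|\psi\|\le1$. Since $\operatorname{tr}\Pi\ge K$, we have $I\psi\ge K(2K)^{-2s}/24$.

For example, at $s=3/4$ the optimal errors are $K^{-1/2+o(1)}$ with signed weights and $\Theta((\log K)^{-2})$ with positive weights.

### 5.3 Nearly Multilinear Costs

Costs that compound across periods are multilinear when each factor is affine. A class that allows a small curvature in each period is

$$\mathcal M_d=\Big\{g:\ \|\partial^\alpha g\|_\infty\le d^{-\#\{j:\ \alpha_j=2\}}\ \text{ for all }\alpha\in\{0,1,2\}^d\Big\}.$$

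Lemma 3.1 and Proposition 3.1 use only the product form of the bounds and the bound on second derivatives. They therefore hold on $\mathcal M_d$ with $b_j^2$ replaced by $1/d$. Smolyak's rule again needs only $d^{O(\log(1/\varepsilon))}$ scenarios.

Lemma 4.1 with $b_j=1$ and $t_j=\tau=1/d$ produces a function in $\mathcal M_d$. Every positive rule therefore has error at least

$$\frac1{24}-\frac{4\log(K+1)}d$$

on this class. With Proposition 3.2 for $b_j=1$, this shows that positive rules need $\exp(\Theta(d))$ scenarios for fixed $0<\varepsilon<1/24$. On $\mathcal M_d$, the sign constraint alone causes the curse of dimensionality.

### 5.4 A Single Convex Program

So far the bad integrand has depended on the scenarios. If the decision space is large, one program serves for all of them. The device is familiar from examples in which sample average approximation fails [15].

Let $b_j=d^{-1/2}$. Let $Y$ be the space spanned by the multilinear functions and the squares $\xi_j^2$. It has dimension $2^d+d$. Consider ($\mathcal P$) with

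$$C=\{x\in Y:\|x\|\le1\},\qquad f(\xi,x)=x(\xi)-Ix+\frac{\|x\|}{48}.$$

The cost is convex in $x$, and $\|f(\cdot,x)\|\le3$. The true objective is $\|x\|/48$, with unique minimizer $0$. For a rule whose weights sum to one, the approximate objective is

$$(Q-I)x+\frac{\|x\|}{48}.$$

For the $2d+1$ scenarios of (8), this is positive unless $x=0$. The sparse grid therefore returns the exact solution.

Now let $Q$ be any probability distribution on $K$ points of the cube, with $\log(K+1)<\sqrt d/192$. It may be drawn at random or chosen with full knowledge of the program. The function $\phi\in C$ used to prove (7) has $(Q-I)\phi<-1/48$. So the approximate optimal value is negative. By homogeneity, every approximate solution has norm one. Every such solution *maximizes* the true expected cost over $C$.

### 5.5 Discussion of the Examples

In these examples, no choice of positive weights can reproduce the accuracy of a sparse grid at a comparable size. Theorem 4.2 adds that, for many small shocks, total weights growing like a power of $d$ are unavoidable for accurate rules of polynomial size.

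The results have definite limits.

- The constants make the separation asymptotic. It does not explain experiments with a handful of variables.
- The lower bounds use that the scenarios lie in the cube. We claim nothing for normal distributions on $\mathbb R^d$, or for recourse functions with kinks.
- For a fixed program with few decision variables and a Lipschitz cost on a bounded feasible set, random sampling succeeds with polynomially many scenarios [16]. Our bounds concern scenario sets that must serve a whole class of costs, or one program with a large decision space.
- We count scenarios. We do not address the work needed to minimize a nonconvex approximation.
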